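# Undecidability of Leaks in Finite Mixtures of Color Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminator augmentation is safe when the augmentation does not leak, that is, when distinct image distributions remain distinct after it. Skipping the augmentation part of the time is known to guarantee this for several classes of transformations. We show that such guarantees cannot be extended to a complete, effective test. Consider finite random choices among rational rotations and reflections of color space, which may differ between pixels. For every rational augmentation probability $p>1/2$, leaking is undecidable, already for real-valued $32\times32$ images. The threshold is sharp. For rational mixtures of rational orthogonal maps, leaking is undecidable precisely when $p$ is algebraic and all its conjugates have real part above $1/2$. We also find that the rational ratios at which a blend of two non-leaking augmentations leaks can form any computably enumerable subset of $(0,1)$. The results concern exact invertibility, not numerical conditioning.

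## 1 Introduction

Generative adversarial networks can be trained on small datasets by augmenting every image shown to the discriminator [9, 12]. The generator is then asked only to match the data after augmentation. If two distributions have the same augmented version, the objective cannot tell them apart, and the augmentation *leaks*.

Building on Bora et al. [2], Karras et al. [9] give rules that exclude leaks. Non-leaking augmentations can be composed, and mixtures within suitable abelian groups are safe when a Fourier transform has no zeros. Their experiments suggest that applying each augmentation with probability $p<0.8$ is safe in practice. They leave other mixtures to individual analysis, point out that three-dimensional rotations fall outside their theory, and doubt that invertibility can be established for arbitrary procedures.

For arbitrary programs, such an obstacle is expected. A finite list of rotations and reflections looks much more promising. Every transformation is invertible, the group is compact, and the closure of the generated subgroup can be computed [5]. One could hope to replace the Fourier transform by spherical harmonics and obtain a complete test.

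In this paper, we show that no such test exists. We start by expressing leaks as linear equations on polynomials. We then design a fixed system of such equations that reads off the degree of a spherical harmonic, and use it to turn any Diophantine equation into an augmentation. This proves undecidability for pixelwise color transformations at every rational $p>1/2$, including $p=0.8$. We also settle all other real values of $p$ for rational orthogonal mixtures, and describe what can happen when two safe augmentations are blended.

## 2 Leaking in finite mixtures

### 2.1 Orthogonal augmentations

As in the analysis of Karras et al. [9], an image is a point of $\mathbb R^d$, where $d=3N$ for $N$ RGB pixels. An *orthogonal mixture* is a finite sum
$$\mathcal T=\sum_j w_jg_j,$$
where the $g_j$ are orthogonal matrices with rational entries and the $w_j$ are nonnegative rationals summing to one. It applies $g_j$ with probability $w_j$.

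We call $\mathcal T$ a *color mixture* if every $g_j$ lies in $\mathrm O(3,\mathbb Q)^N$, so that it rotates or reflects the color of each pixel separately. The hue rotation and luma flip of [9] are also orthogonal maps of color space, but there the same matrix is used at every pixel.

Applying $\mathcal T$ with probability $p$ gives
$$\mathcal T_p=(1-p)\mathcal I+p\mathcal T.$$
This operator *leaks* if $\mathcal T_p\mathbf x=\mathcal T_p\mathbf y$ for two different Borel probability measures $\mathbf x,\mathbf y$.

### 2.2 Detecting leaks with polynomials

Orthogonal maps preserve the polynomials of each degree. Appendix A shows that $\mathcal T_p$ leaks exactly when it annihilates a nonzero polynomial. When this happens, it confuses two mutually singular distributions with bounded densities on $[-1,1]^d$.

For rational $p$, we can therefore search for a leak by computing one determinant per degree. The leaking mixtures form a *computably enumerable* (c.e.) set, meaning that an algorithm can list them. The question is whether one can ever stop searching and declare a mixture safe.

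## 3 Programmable augmentations

Polynomials in the color of one pixel split into spherical harmonics of degrees $\ell=0,1,2,\dots$. With $k$ pixels we obtain $k$ independent integers, which we would like to use as the unknowns of a Diophantine equation. Degrees of monomials are used in this way in undecidability results for differential equations [4], where the operator $x\,\partial_x$ extracts the degree. We have no derivatives, only finitely many fixed isometries.

Our substitute is a test made of two mirrors. Take two planes through the polar axis that meet at an irrational multiple of $\pi$. A spherical harmonic vanishes at the pole exactly when it is the sum of two harmonics, one odd in each mirror. Moreover, **the two summands are unique**. Uniqueness is essential, because any freedom in an auxiliary unknown would give a nonzero solution, and hence a leak, whatever equation we meant to encode.

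This test lets us impose linear conditions at chosen points of the sphere. We impose two instances of Legendre's equation at two points. A 3-adic argument shows that the same points work in every degree. The resulting system multiplies its input by $\ell(\ell+1)/2-1$, and copies of it can be chained to evaluate any polynomial in these quantities (Appendix B).

It remains to turn a system with signed coefficients into one random choice (Appendix C). A few extra pixels store the row and column indices. One more pixel stores signs, following a device from Hamiltonian complexity [8].

## 4 Results

We first hold the probability fixed, then let it vary, and finally blend two augmentations. The proofs are completed in Appendix D.

### 4.1 Fixed probability

**Theorem 1.** *There is a fixed finite list of transformations in $\mathrm O(3,\mathbb Q)^{32\times32}$ with the following property. For every rational $p\in(1/2,1]$, the set of rational weight vectors on this list for which $\mathcal T_p$ leaks is c.e.-complete. In particular, it is undecidable.*

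The non-leaking weight vectors therefore cannot be listed by an algorithm. Any sound, mechanically checkable collection of safety rules misses some safe color mixture at $p=0.8$. There is also no computable bound on the degree at which the search of Section 2.2 first finds a leak.

The next result identifies every probability at which the obstruction occurs.

**Theorem 2.** *Fix a real $p\in[0,1]$, and consider the problem of deciding whether $\mathcal T_p$ leaks for a given orthogonal mixture $\mathcal T$.*

1. *If $p$ is algebraic and all its Galois conjugates, including $p$, have real part greater than $1/2$, the problem is undecidable, even in a fixed dimension depending on $p$.*
2. *If $p=1/2$, the problem is decidable.*
3. *For every other $p$, no orthogonal mixture leaks.*

For example, $p=1/\sqrt2$ and $p=\pi/4$ are safe for all orthogonal mixtures, while safety at $p=3/4$ is undecidable.

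### 4.2 Varying probability

Adaptive augmentation [9] keeps the transformations fixed and changes $p$ during training. One might try to analyze the augmentation once and then steer around its leaking probabilities. This set can be undecidable as well.

**Theorem 3.** *There is an absolute constant $N_0$ such that, for every $\varepsilon\in(0,1/2)$, some color mixture $\mathcal T$ on $N_0$ pixels has the following property. In every nonempty open subinterval of $(1/2+\varepsilon,1)$, the set of rational $p$ for which $\mathcal T_p$ leaks is undecidable.*

### 4.3 Blending safe augmentations

Karras et al. [9] show that an equal blend of the identity and a flip leaks, although both are safe. We determine which sets of rational ratios can behave this way.

**Theorem 4.** *There is an absolute constant $N_1$ such that, for every c.e. set $\Omega\subseteq\mathbb Q\cap(0,1)$, there are non-leaking color mixtures $\mathcal U,\mathcal V$ on $N_1$ pixels with*
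$$\{\alpha\in[0,1]:\ \alpha\,\mathcal U+(1-\alpha)\mathcal V\text{ leaks}\}=\Omega .$$
*Conversely, for any two orthogonal mixtures, the rational leaking ratios form a c.e. set.*

## 5 Conclusions

We have shown that effective rules for non-leaking augmentation must remain incomplete, even for finite mixtures of pixelwise color isometries. This supports building pipelines from components that are safe by design.

The closest work on the same operators is by Conley, Grebík and Pikhurko [3]. They prove that for generic rotations $\gamma_1,\dots,\gamma_r$, the equation $\sum_i\gamma_if=1$ has only the constant solution in $L^2$ of the sphere. Our reduction to determinants and our treatment of transcendental $p$ follow the same reasoning. Appendix D.5 shows that their property is undecidable for rational rotations of $\mathbb R^{3072}$.

Blondel et al. [1] prove undecidability of a threshold problem for arbitrarily long products of rational orthogonal matrices, whereas our operator is a single average. Grabowski [6] proves that being a zero divisor is undecidable in the group ring of $(\mathbb Z_2\wr\mathbb Z)^4$, a group with no faithful finite-dimensional real representation. To our knowledge, undecidability of injectivity for a finite average of orthogonal maps is new.

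Our mixtures are large and artificial, and they do not show that the pipeline of [9] leaks. Real-valued pixels are needed, since on a finite image space one determinant decides the question. The safe irrational probabilities of Theorem 2 come with no bound on conditioning. We do not know whether leaking is decidable when a single color rotation is shared by all pixels.

## Broader impact

This work is theoretical and adds no capability for generating images. It indicates that tools which search for augmentations automatically should restrict their search space, or accept inconclusive answers, if they are to certify the absence of leaks.

## A Leaks and polynomials

**Notation.** For a finite formal sum $A=\sum a_gg$ of orthogonal matrices with real coefficients, put
$$|A|=\sum|a_g|g,\qquad \|A\|=\sum|a_g|,\qquad A^*=\sum a_gg^{-1}.$$
Scalars stand for multiples of the identity, and inequalities between sums are coefficientwise.

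These sums act on signed measures by pushforward and on complex polynomials by $(gf)(X)=f(g^{-1}X)$. We give polynomials the $L^2$ inner product of the unit ball. Each $g$ is unitary and preserves the space $\mathcal P_n$ of polynomials of degree at most $n$. Thus $A^*$ is the adjoint of $A$, and the operator norm of $A$ is at most $\|A\|$.

A sum, or a rectangular matrix of sums, is *singular* if it annihilates a nonzero polynomial, or a nonzero vector of polynomials. Adding unused coordinates does not affect singularity. For $p>0$ we write
$$\lambda=1-1/p,\qquad\text{so that}\qquad \mathcal T_p=p(\mathcal T-\lambda).$$
Finally, $\mathbb N=\{0,1,2,\dots\}$.

### A.1 Leaking is equivalent to singularity

Let $A$ have nonnegative real coefficients summing to one.

Suppose $Af=0$ for a nonzero polynomial $f$, which we may take to be real. Let $\mathbf n$ be the signed measure with density $f$ on the unit ball. Then $A\mathbf n=0$. Since $A$ preserves total mass, $\mathbf n$ has mass zero. Its positive and negative parts, normalized by their common mass, are mutually singular distributions with the same image under $A$.

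Conversely, suppose $A$ is nonsingular and $A\mathbf x=A\mathbf y$. Let $\mathbf n$ be the restriction of $\mathbf x-\mathbf y$ to a closed ball centered at zero. Restriction commutes with $A$, so $A\mathbf n=0$. On each finite-dimensional space $\mathcal P_n$, the operator $A^*$ is onto. Every polynomial therefore has the form $A^*f$, and
$$\int A^*f\,d\mathbf n=\int f\,d(A\mathbf n)=0.$$
The Stone–Weierstrass theorem gives $\mathbf n=0$. The ball was arbitrary, so $\mathbf x=\mathbf y$.

Hence **$A$ leaks if and only if it is singular.** For rational data, its matrix on $\mathcal P_n$ in the monomial basis is rational and computable, so leaking is a c.e. property.

### A.2 Probabilities that cannot leak

Suppose $\mathcal T$ is an orthogonal mixture and $\mathcal T_p$ leaks. Then $p>0$, and $\lambda$ is an eigenvalue of a rational matrix whose eigenvalues all have modulus at most one. So $\lambda$ is algebraic and its conjugates lie in the closed unit disk. In particular, $p\ge1/2$.

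Assume $p>1/2$, so that $|\lambda|<1$. If a conjugate $\mu$ had modulus one, then $1/\mu=\bar\mu$ would also be a root of the minimal polynomial. That polynomial would then be proportional to its reversal. This would make $\lambda$ nonzero and $1/\lambda$ a conjugate outside the disk, a contradiction.

The conjugates of $\lambda$ are the numbers $1-1/p'$ for conjugates $p'$ of $p$. Also, $|1-1/p'|<1$ is equivalent to $\operatorname{Re}p'>1/2$. Thus **a leak requires either $p=1/2$ or the condition in Theorem 2(1).** This proves Theorem 2(3).

### A.3 Probability one half

Discard terms of weight zero. Here $\lambda=-1$. By strict convexity of the norm, $\mathcal Tf=-f$ holds exactly when $g_jf=-f$ for all $j$.

Let $H$ be the closure of the group generated by all products $g_ig_j$. This is the closure of the group of even-length words. Hence $g_1$ normalizes $H$, and every $g_j$ lies in $g_1H$. We claim that a nonzero $f$ as above exists exactly when
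$$\exists X\ \ \forall g\in H:\quad gX\ne g_1X. \tag{1}$$

Such an $f$ is $H$-invariant and satisfies $f(g_1X)=-f(X)$, so any $X$ with $f(X)\neq0$ satisfies (1). Conversely, (1) makes the compact orbits $HX$ and $Hg_1X$ disjoint. Polynomial approximation and averaging over $H$ give an $H$-invariant polynomial $\psi$ with different values on them. Then $f=\psi-g_1\psi$ is nonzero, and $g_jf=-f$ for all $j$.

The closure of a group generated by finitely many rational orthogonal matrices is a real algebraic set whose equations can be computed [5]; see also [1, Section 3]. So (1) is an explicit first-order sentence over the reals, and its truth is decidable [11]. Therefore **leaking at $p=1/2$ is decidable**, which is Theorem 2(2).

## B Our equation system

A *system* is a finite set of homogeneous linear equations whose coefficients are rational combinations of elements of $\mathrm O(3,\mathbb Q)^k$. We identify it with its matrix.

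Let $\mathcal H_\ell$ be the space of harmonic homogeneous polynomials of degree $\ell$ in one color $(x,y,z)$. The polynomials in this color form the direct sum of the spaces $(x^2+y^2+z^2)^j\mathcal H_\ell$. The polynomials on $k$ pixels are therefore a direct sum of copies of
$$\mathcal H_{\ell_1}\otimes\dots\otimes\mathcal H_{\ell_k},$$
and every tuple of degrees occurs. A system is singular exactly when it has a nonzero solution with all unknowns in one such space.

Until Section B.4 we work in a single $\mathcal H_\ell$, viewed as functions on the unit sphere. With $P_\ell$ the Legendre polynomial, a standard basis consists of
$$Y_m=P_\ell^{(m)}(z)\operatorname{Re}(x+iy)^m\qquad(0\le m\le\ell)$$
and the $\ell$ functions $P_\ell^{(m)}(z)\operatorname{Im}(x+iy)^m$ with $1\le m\le\ell$. We put $Y_m=0$ for $m>\ell$.

### B.1 Selecting harmonics and testing values

Let $h$ be the rotation about the $z$-axis through the angle $\varphi$ with $e^{i\varphi}=(3+4i)/5$. This number is not an algebraic integer, so $\varphi/\pi$ is irrational. Let $\sigma$ be the reflection $y\mapsto-y$, and put $C=(h+h^{-1})/2$.

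On the basis functions of order $m$, the operator $C$ has eigenvalue $c_m=\cos m\varphi$. These numbers are rational and distinct. Hence
$$f\in\mathbb CY_m\quad\Longleftrightarrow\quad \sigma f=f\ \text{ and }\ Cf=c_mf. \tag{2}$$

Now let $\sigma'=h\sigma$, which is a reflection in another plane through the $z$-axis. The functions odd under $\sigma$ form a space of dimension $\ell$. The same holds for $\sigma'$, since it is conjugate to $\sigma$. All these functions vanish at the pole $o=(0,0,1)$.

A function odd under both reflections is fixed by $h=\sigma'\sigma$. It is then a multiple of $Y_0$, which is even, so it is zero. The two spaces thus have a direct sum of dimension $2\ell$. As $Y_0(o)=1$, this sum is the entire hyperplane $f(o)=0$.

If $R$ is a rational rotation taking a point $o'$ to $o$, it follows that **the equations**
$$Rf=u+u',\qquad \sigma u=-u,\qquad\sigma'u'=-u' \tag{3}$$
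**are solvable exactly when $f(o')=0$, and then $u,u'$ are unique.**

### B.2 Two points suffice in every degree

We use the points $o_j=(\sin\theta_j,0,\cos\theta_j)$ given by
$$o_1=(3/5,\,0,\,-4/5),\qquad o_2=(9/41,\,0,\,-40/41).$$
Rational rotations about the $y$-axis take them to $o$.

Write $\Lambda=\ell(\ell+1)$. Differentiating Legendre's equation $m$ times gives
$$(1-z^2)P_\ell^{(m+2)}-2(m+1)zP_\ell^{(m+1)}+\big(\Lambda-m(m+1)\big)P_\ell^{(m)}=0.$$
Fix $m\in\{0,1\}$. For a triple $(f_m,f_{m+1},f_{m+2})$ with $f_i\in\mathbb CY_i$, consider the conditions
$$f_{m+2}(o_j)-2(m+1)\cot\theta_j\,f_{m+1}(o_j)+f_m(o_j)=0,\qquad j=1,2. \tag{4}$$
Since $Y_i(o_j)=P_\ell^{(i)}(\cos\theta_j)\sin^i\theta_j$, they are satisfied by
$$\Big(\big(\Lambda-m(m+1)\big)Y_m,\ Y_{m+1},\ Y_{m+2}\Big). \tag{5}$$

We show that every solution is a multiple of (5). Differentiating the identity $P_\ell(1-2s)=\sum_i\binom\ell i\binom{\ell+i}i(-s)^i$ gives, for $q\le\ell$,
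$$\frac{P_\ell^{(q)}(1-2s)}{P_\ell^{(q)}(1)}=\sum_{i=0}^{\ell-q}\frac{\binom{\ell-q}{i}\binom{\ell+q+i}{i}}{\binom{q+i}{i}}(-s)^i. \tag{6}$$
At our two points, $s=9/10$ and $s=81/82$, so $s^i$ has 3-adic valuation at least $2i$. If $q\le3$ and $i\ge1$, then $\binom{q+i}i\le4^i<9^i$, so this denominator has valuation below $2i$. Every term after the initial $1$ thus has positive valuation. Hence (6) is a 3-adic unit at both points. In particular, $Y_q(o_j)\neq0$ for $q\le\min(3,\ell)$.

There are now three cases.

- **Case $\ell\ge m+2$.** The ratio $Y_{m+2}(o_j)/Y_m(o_j)$ is a nonzero rational independent of $j$, times a 3-adic unit, times $\sin^2\theta_j$. The last factor has valuation 2 for $j=1$ and 4 for $j=2$. The ratios differ, so (4) has rank two in three scalar unknowns.
- **Case $\ell=m+1$.** There are two scalar unknowns. The rank is at least one because $Y_m(o_1)\ne0$, and (5) is a nonzero solution.
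- **Case $\ell\le m$.** Only $f_m$ could be nonzero, and (4) forces it to vanish. The triple (5) is zero as well.

Therefore, **for every $\ell\ge0$, the solutions of (4) are exactly the multiples of (5).**

### B.3 Reading the degree

Take unknowns $f,f',f_0,f_2,f_3$. Using (2), require $f,f'\in\mathbb CY_1$ and $f_i\in\mathbb CY_i$. Then impose (4) twice:

- with $m=0$, on the triple $(f_0,f,f_2)$;
- with $m=1$, on the triple $(2f',f_2,f_3)$.

Each of these four conditions says that a rational combination of the unknowns vanishes at a point $o_j$. We express it by (3), with two new unknowns. The resulting system, which we call the *multiplier*, does not depend on $\ell$. It has input $f$, output $f'$, and eleven other unknowns.

Put
$$\tau(\ell)=\frac{\ell(\ell+1)}2-1 .$$
For $\ell\ge2$ and $f=cY_1$, the first triple must be $c(\Lambda Y_0,Y_1,Y_2)$. Since $Y_2\ne0$, the second must be $c((\Lambda-2)Y_1,Y_2,Y_3)$. For $\ell=1$, the first triple is $c(2Y_0,Y_1,0)$ and the second is zero, in agreement with $\tau(1)=0$. For $\ell=0$, everything vanishes. In all cases, the unknowns introduced by (3) exist and are unique.

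Thus **the multiplier is solvable exactly for $f\in\mathbb CY_1$. Its solution is determined by $f$ and has $f'=\tau(\ell)f$.**

### B.4 Evaluating polynomials

Now use $k$ pixels and fix $e\ge1$. Introduce an unknown $F_w$ for every word $w$ of length at most $e$ over $\{1,\dots,k\}$. For each word $w$ shorter than $e$ and each letter $i$, attach a multiplier on pixel $i$ with input $F_w$, output $F_{wi}$, and its own auxiliary unknowns. There are at most $12(k+1)^e$ unknowns in total.

Consider solutions in $\mathcal H_{\ell_1}\otimes\dots\otimes\mathcal H_{\ell_k}$. A multiplier on pixel $i$ acts on that factor alone. Its solution space is therefore the one in B.3, tensored with the other factors.

The $k$ multipliers with input $F_\varnothing$ force $F_\varnothing\in\mathbb C\,Y_1\otimes\dots\otimes Y_1$. Every such input extends to exactly one solution, in which
$$F_{i_1\dots i_n}=\tau_{i_1}\cdots\tau_{i_n}F_\varnothing,\qquad \tau_i=\tau(\ell_i).$$
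The solution space is a line if all $\ell_i\ge1$, and is zero otherwise.

For an integer polynomial $G(\tau_1,\dots,\tau_k)$ of degree at most $e$, let $[G]$ be the combination of unknowns obtained by replacing each monomial with a corresponding $F_w$. On solutions, $[G]=G(\tau)F_\varnothing$. After we add the equation $[G]=0$, the system is singular exactly when $G$ vanishes for some choice of degrees $\ell_i\ge1$.

To obtain ordinary unknowns, use eight pixels for each quantity
$$\xi=\sum_{i=1}^4(\tau_{2i-1}-\tau_{2i}-2)^2. \tag{7}$$
Since $\tau(\ell+1)-\tau(\ell)-2=\ell-1$, Lagrange's four-square theorem shows that $\xi$ ranges over exactly $\mathbb N$.

Hence **from an integer polynomial $D$ in $n$ unknowns we can compute a system on $8n$ pixels that is singular exactly when $D$ has a zero in $\mathbb N^n$.** Any positive $e\ge2\deg D$ will do. The coefficients of $D$ enter only as rational multiples of the identity in the last row.

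### B.5 Systems with a parameter

The Davis–Putnam–Robinson–Matiyasevich theorem [10] states that every c.e. subset of $\mathbb N^j$ is a projection of the set of natural zeros of an integer polynomial. Apply it to the triples $(a,\xi_1,\xi_2)$ for which $\xi_1/(\xi_2+1)$ belongs to the $a$-th c.e. set of nonnegative rationals.

Fixing $a$, we obtain for each such set $\Omega$ a polynomial $D$ with
$$\Omega=\{\xi_1/(\xi_2+1):\ \xi\in\mathbb N^n,\ D(\xi)=0\},$$
where $n$ and $\deg D$ are bounded by absolute constants. Add to the system for $D$ the row
$$t\,[\xi_2+1]-[\xi_1]=0.$$
This gives **a matrix $M(t)=M_0+tM_1$ that is singular, for real $t$, exactly when $t\in\Omega$.** Its size and its number of pixels are bounded independently of $\Omega$.

## C From equations to augmentations

### C.1 Removing matrices

On one pixel, let $v_1,v_2,v_3$ be the half-turns about the coordinate axes. Let $\omega$ permute the axes cyclically, so that $\omega v_i\omega^{-1}=v_{i+1}$, with indices modulo 3. Put
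$$q_i=\tfrac14(1+v_i-v_{i+1}-v_{i+2}),\qquad E_{ij}=\omega^{i-j}q_j.$$
The $q_i$ are mutually orthogonal self-adjoint idempotents, and $q_i$ fixes the $i$-th coordinate function. Since $\omega q_i\omega^{-1}=q_{i+1}$, we have
$$E_{ij}E_{kl}=\delta_{jk}E_{il},\qquad E_{ij}^*=E_{ji}.$$
Taking products over $b$ new pixels gives such matrix units with $3^b$ indices, all acting nontrivially.

For an $r\times r$ matrix $K$ on the old pixels, with $r\le3^b$, define the single sum
$$K^\flat=\sum_{i,j\le r}K_{ij}E_{ij}+\Big(1-\sum_{i\le r}E_{ii}\Big).$$
The polynomials on the new pixels split as $(\mathbb C^r\otimes\operatorname{im}E_{11})\oplus W$, where $W$ is the kernel of $\sum_{i\le r}E_{ii}$. Accordingly, $K^\flat$ acts as a direct sum of copies of $K$, at least one, and an identity operator.

Thus **$K^\flat$ is singular exactly when $K$ is.** The map $K\mapsto K^\flat$ is affine, and it preserves self-adjointness and positive semidefiniteness. A rectangular system $M$ can first be replaced by $M^*M$, which has the same kernel.

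### C.2 Removing signs

Let $\rho$ be a quarter-turn on one more pixel. All sums below act on this pixel through powers of $\rho$, and so commute with $\rho$. Call a polynomial *even* or *odd* according to its sign under $\rho^2$. On odd polynomials, $\rho$ has the eigenvalues $\pm i$. A sum that does not involve this pixel is singular exactly when it is singular on odd polynomials.

Let $B$ be a rational sum, and let $S$ be a mixture with $S\ge|B|$. Then
$$\mathcal T=\tfrac12(S+B)+\tfrac12\rho^2(S-B) \tag{8}$$
has nonnegative coefficients summing to one. **It acts as $S$ on even polynomials and as $B$ on odd ones.**

We mostly use the following choice. Take a self-adjoint positive semidefinite mixture $Q$, a rational $\eta\in(0,1]$, and a rational sum $Z$ with $\|Z\|<\eta/2$. Put
$$B=-(1-\eta)Q+Z,\qquad S=(1-\eta)Q+|Z|+\eta-\|Z\|. \tag{9}$$
Then $S$ is a mixture with $S\ge|B|$, and for every polynomial $f\neq0$,
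$$\operatorname{Re}\langle Sf,f\rangle\ge(\eta-2\|Z\|)\langle f,f\rangle>0. \tag{10}$$
Since $\lambda\le0$, the sum $S-\lambda$ is nonsingular. By A.1, **with the choice (9), $\mathcal T_p$ leaks exactly when $B-\lambda$ is singular on odd polynomials.**

## D Proofs of the results

### D.1 Fixed rational probability

We use Jones's universal pair $(58,4)$ [7]. For every c.e. subset of $\mathbb N$, there is an integer polynomial $D(a,\xi_1,\dots,\xi_{58})$, of degree at most four in the $\xi_i$, that has a zero $\xi\in\mathbb N^{58}$ exactly when $a$ belongs to the set. We apply this to the halting set.

Given $a$, construct the system $M$ of B.4 with $k=464$ and $e=8$. It has at most $12\cdot465^8<3^{51}$ unknowns. Hence 51 more pixels suffice to form
$$J_a=(M^*M)^\flat .$$
This sum is self-adjoint and positive semidefinite, and it is singular exactly when $a$ is in the halting set.

For rational $p\in(1/2,1]$, use (9) with
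$$Q=1,\qquad \eta=1+\lambda,\qquad Z=\delta J_a,\qquad \delta=\frac{\eta}{2(1+\|J_a\|)}.$$
Then $B-\lambda=\delta J_a$. So $\mathcal T_p$ leaks exactly when $a$ is in the halting set.

The construction is effective and uses $464+51+1=516$ pixels, which we pad to $32\times32$. The parameters $a$ and $p$ affect only coefficients, so all the transformations come from one finite list. Together with A.1, this proves Theorem 1. ∎

### D.2 Algebraic probability

Let $p$ satisfy the condition in Theorem 2(1). All conjugates of $\lambda$ then have modulus less than some rational $\beta<1$.

**Producing the eigenvalue.** Let $\sum_jb_{n,j}z^j$ be the remainder of $z^n$ modulo the minimal polynomial of $\lambda$. Interpolation at the conjugates gives $b_{n,j}=o(\beta^n)$.

Multiplication by $z$ on $\mathbb Q[z]/(z^n-\sum_jb_{n,j}z^j)$ has eigenvalue $\lambda$ for large $n$. In the basis $(z/\beta)^j$, its matrix is $\beta$ times a shift, plus the entries $b_{n,j}\beta^{j-n+1}$ in the last column. Fix $n$ so large that the absolute values of these entries sum to less than $1-\beta$.

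The shift and each single-entry 0/1 matrix are averages of two signed permutation matrices. Let $\Gamma$ be the finite group of signed permutations of $n$ new coordinates. We obtain a rational sum $A$ over $\Gamma$ with $\|A\|<1$ that has eigenvalue $\lambda$ on linear polynomials.

**Odd polynomials.** Since $\Gamma$ is finite, $A$ has only finitely many eigenvalues $\mu$. Choose a rational $t$ such that no $\lambda-\mu$ is a positive multiple of $t+i$ or $t-i$. For rational $\delta>0$, put
$$Z=\delta(t+\rho)J_a,\qquad B=A+Z.$$
The sums $A$, $\rho$ and $J_a$ act on disjoint sets of coordinates. The eigenvalues of $B$ on odd polynomials are therefore the numbers $\mu+\delta(t\pm i)\kappa$, where $\kappa\ge0$ runs over the eigenvalues of $J_a$. Such a number equals $\lambda$ exactly when $\mu=\lambda$ and $\kappa=0$.

**Even polynomials.** Let $u$ be the uniform average over $\Gamma$. For rational $s\in(0,1)$, put
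$$S_0=|A|+(1-\|A\|)\big(s+(1-s)u\big).$$
This acts as $1$ in the trivial representation of $\Gamma$, and as $|A|+(1-\|A\|)s$ in every other irreducible representation. By avoiding finitely many values of $s$, we make $S_0-\lambda$ invertible in all of them. On polynomials, $S_0-\lambda$ is then bounded below by some rational $c>0$.

All these choices depend only on $p$. Given $a$, choose $\delta$ so that $\|Z\|<\min\{c/2,(1-\|A\|)s\}$, and put
$$S=S_0+|Z|-\|Z\|.$$
Then $S$ is a mixture, $S\ge|B|$, and $S-\lambda$ is nonsingular.

For the mixture (8), $\mathcal T_p$ thus leaks exactly when $J_a$ is singular. This proves Theorem 2(1). The other two parts were proved in A.2 and A.3. ∎

### D.3 Varying probability

Choose a rational $\eta\in(0,1)$ with $1/(2-\eta)<1/2+\varepsilon$. The eigenvalues $c_m^2$ of $C^2$ are distinct rationals and are dense in $[0,1]$.

Enumerate all pairs $(I,a)$, where $a\in\mathbb N$ and $I\subseteq(0,1)$ is a nonempty open interval with rational endpoints. Assign to each pair the first unused value $c_m^2$ in $I$, and call it $\gamma(I,a)$. This assignment is computable and injective. Let $\Omega$ be the c.e. set of all $\gamma(I,a)$ with $a$ in the halting set, and take $M(t)$ from B.5.

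Let $C$ act on a new pixel. Use (9) with
$$Q=C^2,\qquad Z=\delta\rho J,\qquad J=\big(M(C^2)^*M(C^2)\big)^\flat,$$
for a sufficiently small rational $\delta>0$.

The operators $C^2$, $\rho$ and $J$ are normal and commute. On odd polynomials, $B$ therefore has the eigenvalues
$$-(1-\eta)\gamma\pm i\delta\kappa,$$
where $\gamma$ is an eigenvalue of $C^2$ and $\kappa$ is an eigenvalue of $(M(\gamma)^*M(\gamma))^\flat$. Such an eigenvalue is real exactly when $\kappa=0$, which is possible exactly when $\gamma\in\Omega$.

The leaking probabilities are thus precisely
$$p(\gamma)=\frac1{1+(1-\eta)\gamma},\qquad\gamma\in\Omega.$$
Every nonempty open subinterval of $(1/2+\varepsilon,1)$ contains $p(I)$ for some $I$. The map $a\mapsto p(\gamma(I,a))$ reduces the halting problem to leaking within that subinterval. The number of pixels does not depend on $\varepsilon$. This proves Theorem 3. ∎

### D.4 Blending safe augmentations

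Take $M(t)$ for $\Omega$ from B.5, and set
$$L(t)=\begin{pmatrix}1&M(t)\\M(t)^*&0\end{pmatrix}.$$
Its kernel consists of the pairs $(0,f)$ with $M(t)f=0$. Indeed, the equations $f'+M(t)f=0$ and $M(t)^*f'=0$ imply $M(t)^*M(t)f=0$.

The sum $Z_t=\delta L(t)^\flat$ is affine in the real variable $t$, and is singular exactly when $t\in\Omega$. Choose a rational $\delta>0$ with $\|Z_0\|,\|Z_1\|<1/2$. Define $\mathcal U$ and $\mathcal V$ by (8) and (9), with $Q=1$, $\eta=1$, and $Z=Z_1$ and $Z=Z_0$, respectively.

On even polynomials, $\alpha\,\mathcal U+(1-\alpha)\mathcal V$ is nonsingular, because the positivity in (10) survives convex combinations. On odd polynomials it acts as $Z_\alpha$. By A.1, it leaks exactly when $\alpha\in\Omega$. Since $0,1\notin\Omega$, both $\mathcal U$ and $\mathcal V$ are non-leaking.

The number of pixels is bounded independently of $\Omega$ by B.5, and the converse statement follows from A.1. This proves Theorem 4. ∎

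### D.5 Averages of rotations on a sphere

We can arrange that every transformation in D.1 has determinant one. Before forming $M^*M$, add a spare pixel. Multiply each transformation of determinant $-1$ in $M$ by $\sigma$ on that pixel. For every unknown $f$, also add the equation $hf=f$, with $h$ acting on the spare pixel.

A polynomial fixed by $h$ is fixed by $\sigma$, as the basis in Appendix B shows. The new system is therefore singular exactly when the old one is. Appendix C introduces only rotations.

Take $p=1$ and repeat transformations to clear denominators. This gives $\mathcal T=\frac1r\sum_{i=1}^r\gamma_i$ with $\gamma_i\in\mathrm{SO}(3072,\mathbb Q)$. By the decomposition into spherical harmonics in $\mathbb R^{3072}$, this sum is singular exactly when it has a nonzero kernel in $L^2(S^{3071})$. The solutions of $\sum_i\gamma_if=1$ are the constant $1/r$ plus this kernel, which contains no nonzero constant.

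Hence **no algorithm decides, given a finite list of rational rotations of $\mathbb R^{3072}$ with repetitions allowed, whether $\sum_i\gamma_if=1$ has a nonconstant solution in $L^2(S^{3071})$.** ∎
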